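# Calmness of the optimal value in convex programming without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value of a linear program, restricted to solvable problems, is calm under perturbations of the right-hand side (RHS) and the cost vector, even when the Slater condition fails. This paper determines how far that fact extends to programs with finitely many real-valued convex constraints. We isolate a class of functions, called retractive, which contains all convex quadratics, all log-sum-exp functions and all sums of convex functions of linear forms. With such constraints, the restricted optimal value is calm from above at every solvable problem. If the objective is also retractive, calmness under RHS perturbations is equivalent to the existence of a Lagrange multiplier. Every convex function outside the class yields a counterexample when combined with affine data. For $C^2$ data whose Hessians degenerate only along affine directions, which covers convex quadratically constrained and geometric programs, we give an exact formula for the calmness modulus from above in terms of the gradients and Hessians at one solution. Finally, for convex polynomial constraints whose degrees above two are $d_1,\dots,d_k$, the best Hölder order from above that is valid in all dimensions is $\prod_i 2/(d_i-1)$.

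**Keywords.** Calmness, optimal value, convex programming, quadratic constraints, inner calmness

**Mathematics Subject Classification:** 90C31, 90C25, 49J53, 49K40

## 1 Introduction

Our object of study is the parameterized convex program

$$\begin{array}{lll}\pi: & \text{minimize} & f_0(x)+c'x\\ & \text{subject to} & f_t(x)\le b_t,\quad t\in T:=\{1,\dots,m\},\end{array}\tag{1}$$

where $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are fixed convex functions and $\pi\equiv(c,b)$ is the parameter. The nominal parameter is $\bar\pi=(0,\bar b)$, since a nominal linear term can be absorbed into $f_0$. Affine equations are written as pairs of inequalities.

Let $\mathcal F(b)$, $\vartheta(\pi)$ and $\mathcal F^{op}(\pi)$ be the feasible set, the optimal value and the optimal set of (1). When only the RHS varies we write

$$v(b):=\vartheta(0,b),\qquad \mathcal S(b):=\mathcal F^{op}(0,b),\qquad \bar v:=v(\bar b).$$

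Following Gisbert, Cánovas, Parra and Toledo [11], we restrict $\vartheta$ to $\operatorname{dom}\mathcal F^{op}$ and $v$ to $\operatorname{dom}\mathcal F$, and denote the restrictions by $\vartheta^R$ and $v^R$. The *calmness modulus from above* of $v^R$ is

$$\overline{\operatorname{clm}}\,v^R(\bar b):=\limsup_{b\to\bar b,\ b\in\operatorname{dom}\mathcal F}\frac{v(b)-\bar v}{\|b-\bar b\|_\infty},$$

where $b=\bar b$ is allowed and $0/0:=0$. Reversing the sign of the numerator gives the modulus *from below*, $\underline{\operatorname{clm}}\,v^R(\bar b)$. The function is calm from one side if that modulus is finite, and *calm* if both are. The same terms apply to $\vartheta^R$.

**Remark 1** Under the Slater constraint qualification (SCQ), $\bar b$ is interior to $\operatorname{dom}\mathcal F$ and the convex function $v$ is Lipschitz near $\bar b$, provided that $\bar v$ is finite. Without SCQ the two sides are different problems. Calmness from below still amounts to the existence of a Lagrange multiplier. From above, a convex function need not even be semicontinuous at a boundary point of its domain.

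For linear programs, [11] shows that $v^R$ and $\vartheta^R$ are always calm, and computes or estimates their moduli from the nominal data. Lipschitz moduli are treated in [12]. These results depend on polyhedrality, as do the theorems of Hoffman [13] and Walkup and Wets [25]. Our goal is to find the nonlinear programs for which calmness survives without a constraint qualification, and to compute its modulus. There are three main contributions.

1. If the active constraints are *retractive* at a solution (Definition 1), then $v^R$ and $\vartheta^R$ are calm from above. If the objective is retractive too, one Lagrange multiplier suffices to keep an optimal solution within $O(\|b-\bar b\|_\infty)$ of the nominal one (Theorem 2). This applies to every convex quadratically constrained program. Every nonretractive function, the Euclidean norm in $\mathbb R^2$ among them, gives a counterexample (Theorem 3).

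2. For data *of second order* (Subsection 2.2), the modulus from above has an exact point-based formula (Theorems 4 and 5). Chains of $n+1$ multipliers, coupled through the Hessians, take the place of a single Karush–Kuhn–Tucker (KKT) multiplier. The optimal set may be unbounded, and no ordinary multiplier need exist.

3. For convex polynomial constraints, each constraint of degree $d>2$ multiplies the guaranteed Hölder order from above by $2/(d-1)$, while quadratic constraints cost nothing. The resulting order is attained for every list of degrees, in a suitable dimension (Theorems 6 and 7).

We now place these results in the literature. Lipschitz behaviour of feasible sets and values is classical under SCQ [6, 19], and is also known under constant rank conditions [14]. Without such conditions, lower semicontinuity of $\mathcal F$ relative to its domain is known for weakly analytic convex constraints [2], hence for convex quadratics and polynomials; see also [3, 17]. Those theorems give no rate. The Hölder error bounds of [7, 26] and the calmness moduli of [10] measure the distance from perturbed feasible points to the nominal set. We need the opposite distance, from a nominal point to the perturbed sets. A linear bound on it is called Lipschitz lower semicontinuity [16] or inner calmness. It is known to imply calmness of the value from above [24], and Benko [4] discusses it relative to the domain, including the polyhedral case. To our knowledge, the three contributions above are new for nonlinear data, already in the quadratic case.

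Several tools come from elsewhere. Retractiveness is a version, at a finite point, of the retractive directions at infinity of Bertsekas and Tseng [5]. The accompanying least-norm argument is standard in that setting [1, 5], and Tseng [23] treats separable programs in the related study of duality gaps. Theorem 1 is a quantitative relative of Reif's characterization of (P)-sets by openness of affine maps [18]. Theorem 4 uses the bound of Stewart [21] and Todd [22] and the rational-function technique of Jeroslow [15]. Its chains resemble facial reduction sequences [8].

Section 2 collects preliminaries. Section 3 establishes calmness, and Sections 4 and 5 compute the moduli under RHS and canonical perturbations. Section 6 deals with higher degrees. Section 7 summarizes the results and compares them with error bounds.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $d(x,X)$ for the Euclidean distance and $\operatorname{rge}Q$ for the range of a matrix. As in [11], $\mathbb R^n$ also carries an arbitrary norm $\|\cdot\|$, with dual $\|\cdot\|_*$, and $\|\pi\|:=\max\{\|c\|_*,\|b\|_\infty\}$. The vector of ones is $\mathbf 1$. Once $\bar x\in\mathcal F(\bar b)$ is fixed, its active set is

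$$I:=\{t\in T\mid f_t(\bar x)=\bar b_t\}.$$

### 2.1 Inner calmness and multipliers

We call a multifunction $\mathcal G$ *inner calm* at $(\bar y,\bar z)\in\operatorname{gph}\mathcal G$ if, for some $\kappa$,

$$d(\bar z,\mathcal G(y))\le\kappa|y-\bar y|\quad\text{for all }y\in\operatorname{dom}\mathcal G\text{ near }\bar y.$$

Thus the property is always understood relative to the domain.

**Lemma 1** *Let $\mathcal G$ have a closed convex graph, let $0\in\mathcal G(0)$ and let $0<\alpha\le1$. Suppose that $d(0,\mathcal G(y))/|y|^\alpha$ is unbounded as $y\to0$ in $\operatorname{dom}\mathcal G$. Then there are nonzero $y^r\to0$ in $\operatorname{dom}\mathcal G$ such that the points $z^r$ of least Euclidean norm in $\mathcal G(y^r)$ satisfy $0\ne z^r\to0$ and $|y^r|^\alpha=o(|z^r|)$.*

**Proof.** The function $\delta:=d(0,\mathcal G(\cdot))$ is convex and lower semicontinuous, and $\delta(0)=0$. Hence it is continuous on each segment $[0,y]$ with $y\in\operatorname{dom}\mathcal G$. Take $y^r\to0$ with $\delta(y^r)/|y^r|^\alpha\to\infty$. Whenever $\delta(y^r)>|y^r|^{\alpha/2}$, replace $y^r$ by a point of $[0,y^r]$ at which $\delta$ equals $|y^r|^{\alpha/2}$. ■

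The set of Lagrange multipliers is

$$\Lambda:=\Big\{\lambda\in\mathbb R^T_+\ \Big|\ f_0(x)+\sum_t\lambda_t(f_t(x)-\bar b_t)\ge\bar v\ \text{ for all }x\Big\}.$$

Put $k^-:=\inf_{\lambda\in\Lambda}\|\lambda\|_1$, with $\inf\emptyset=+\infty$. The next fact is classical convex analysis.

**Lemma 2** *If $\mathcal S(\bar b)\neq\emptyset$, then*

$$\underline{\operatorname{clm}}\,v^R(\bar b)=\sup_{s>0}\frac{\bar v-v(\bar b+s\mathbf 1)}{s}=k^-.$$

**Proof.** Let $k$ be the supremum. The first equality holds because $v$ is convex and nonincreasing in each coordinate. Clearly $k\le\|\lambda\|_1$ for $\lambda\in\Lambda$. If $k$ is finite, the minimum of $f_0(x)+ks$ subject to $f_t(x)-s\le\bar b_t$, $t\in T$, and $s\ge0$ equals $\bar v$. This program satisfies SCQ, and its multipliers give $\lambda\in\Lambda$ with $\|\lambda\|_1\le k$. ■

### 2.2 The order of a convex function

For convex $f:\mathbb R^n\to\mathbb R$, let $L(f)$ be the set of $u$ such that $s\mapsto f(x+su)$ is affine on $\mathbb R$. It is a subspace, and neither the set nor the slope depends on $x$ [20, Section 8]. In particular, differences of gradients of $f$ lie in $L(f)^\perp$.

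We say that $f$ is *of second order at* $\bar x$ if it is $C^2$ near $\bar x$ and

$$\ker\nabla^2f(\bar x)=L(f).$$

Affine and convex quadratic functions have this property everywhere. So do the functions $\log\sum_j\exp(w_j'x+\beta_j)$ of geometric programming, for which both subspaces consist of those $u$ with $w_j'u$ independent of $j$.

If $f$ is convex and real-analytic on $\mathbb R^n$, its *order at* $\bar x$ is the least $\nu\ge2$ with the following property: for each $u\notin L(f)$, some derivative of $s\mapsto f(\bar x+su)$ of order between $2$ and $\nu$ is nonzero at $0$. The order is finite by compactness of the unit sphere of $L(f)^\perp$, and even by convexity. For a nonaffine polynomial it is at most the degree. Order $2$ means second order in the above sense.

Write $D(y,x):=f(y)-f(x)-\nabla f(x)'(y-x)$ and $[h]:=d(h,L(f))$. Estimates of the following kind are familiar for convex functions of finite type [9].

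**Lemma 3** *Let $f$ be convex and real-analytic on $\mathbb R^n$, of order $\nu$ at $\bar x$. There is $\gamma>0$ such that, for $x$ near $\bar x$ and small $h$,*

$$D(x+h,x)\ge\gamma\big([h]^\nu+h'\nabla^2f(x)h\big),\qquad D(x,x+h)\ge\gamma D(x+h,x).$$

**Proof.** No term changes when $h$ is projected on $L(f)^\perp$, so assume $h\in L(f)^\perp$. Put

$$\varphi(s):=D(x+sh,x),\qquad\psi(s):=D(x,x+sh)=s\varphi'(s)-\varphi(s).$$

Let $\sum_{j=2}^\nu c_js^j$ be the Taylor polynomial of $\varphi$, and let $\sigma:=\sum_j|c_j|$. By compactness, $\sigma\ge\gamma_0|h|^\nu$ for some $\gamma_0>0$, uniformly for $x$ near $\bar x$ and $|h|\le 1$.

On $[0,1]$, the functions $\varphi$ and $\psi$ differ from $\sum c_js^j$ and $\sum(j-1)c_js^j$ by $O(|h|^{\nu+1})=O(|h|\sigma)$. Both are nonnegative and nondecreasing there, so their supremum norms are $\varphi(1)$ and $\psi(1)$. All norms on the polynomials of degree at most $\nu$ are equivalent. Hence, for small $h$, both $\varphi(1)$ and $\psi(1)$ lie between fixed positive multiples of $\sigma$. Since $2c_2=h'\nabla^2f(x)h$, the result follows. ■

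### 2.3 Weighted least squares

The theorem of Stewart [21] and Todd [22] states that, if $B$ has full column rank, the matrices $(B'\Delta B)^{-1}B'\Delta$ are uniformly bounded as $\Delta$ runs over the positive definite diagonal matrices. We use it in the following form.

**Lemma 4** *Let $Q_t$, $t\in I$, be symmetric positive semidefinite matrices. There is a constant $\chi$ with the following property. For each $J\subset I$ and all weights $y_t>0$, $t\in J$, there is a linear map $W_y$, rational in $y$, such that $\eta=W_y((p_t)_{t\in J})$ satisfies*

$$\sum_{t\in J}y_tQ_t(\eta-p_t)=0,\qquad|\eta|\le\chi\max_{t\in J}|p_t|.$$

**Proof.** Write $Q_t=B_t'B_t$, and stack the $B_t$, $t\in J$, into a matrix $B$, restricted to its row space. Let $\Delta$ repeat $y_t$ along the rows of $B_t$. Apply $(B'\Delta B)^{-1}B'\Delta$ to the vector $(B_tp_t)_{t\in J}$. If $J$ is empty or $B=0$, take $\eta=0$. ■

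## 3 Calmness under RHS perturbations

The following property says that a point approaching $\bar z$ can be moved a little backwards along its *limiting* direction without leaving the set.

**Definition 1** A convex set $C\subset\mathbb R^p$ is *retractive at* $\bar z\in C$ if, whenever

$$z^r\in C\setminus\{\bar z\},\qquad z^r\to\bar z,\qquad\frac{z^r-\bar z}{|z^r-\bar z|}\to u,\tag{2}$$

there are $s_r>0$ with $z^r-s_ru\in C$ for all large $r$. A convex function $f:\mathbb R^n\to\mathbb R$ is *retractive at* $\bar x$ if its epigraph is retractive at $(\bar x,f(\bar x))$. When no point is mentioned, the property is required everywhere.

By convexity, $s_r$ may be replaced by any smaller positive number. Every convex set is retractive at its interior points.

**Theorem 1** *For a closed convex set $C$ and $\bar z\in C$, the following are equivalent:*

(i) *$C$ is retractive at $\bar z$;*

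(ii) *for every linear map $P$, the multifunction $y\mapsto C\cap P^{-1}(y)$ is inner calm at $(P\bar z,\bar z)$;*

(iii) *the property in* (ii) *holds for the orthogonal projections with one-dimensional kernel.*

*The implications* (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i) *do not require closedness.*

**Proof.** Take $\bar z=0$. Suppose that (i) holds and that (ii) fails for $P$. Lemma 1 gives nonzero $z^r\to0$, each of least norm in its own fibre, with $Pz^r=o(|z^r|)$. Along a subsequence $z^r/|z^r|\to u$, and then $Pu=0$. For large $r$ and small $s>0$, the point $z^r-su$ lies in $C$ and in the same fibre. It is shorter than $z^r$ because $u'z^r>0$, which is a contradiction.

Clearly (ii) implies (iii). Assume (iii), take a sequence as in (2), and let $P$ be the orthogonal projection with kernel $\mathbb Ru$. Then $Pz^r=o(|z^r|)$, so there are $w^r\in C$ with $Pw^r=Pz^r$ and $w^r=o(|z^r|)$. Thus $w^r=z^r-s_ru$, where $s_r=u'(z^r-w^r)>0$ for large $r$. ■

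Condition (i) passes to intersections, and condition (ii) passes to images. Their equivalence therefore gives a calculus with no qualification conditions.

**Proposition 1** (i) *Every convex subset of $\mathbb R$ or $\mathbb R^2$ is retractive.*

(ii) *Retractiveness at corresponding points is preserved by finite intersections, by affine preimages, and by linear images of closed convex sets.*

(iii) *A closed convex cone is retractive at $0$ if and only if it is polyhedral.*

**Proof.** (i) We check Theorem 1(iii) with $\bar z=0$. The set $P(C)$ is an interval containing $0$. For each side of $0$ that it meets, choose $z\in C$ with $Pz$ on that side. The segments $[0,z]$ supply the required preimages.

(ii) For intersections, take the smallest of the step lengths. For a preimage under an affine map with linear part $P$, consider a sequence as in (2). If $Pu=0$, any step is admissible. Otherwise the image sequence has limiting direction $Pu/|Pu|$, and the definition applies to it. For an image $P(C)$ and a further linear map $P_1$, apply Theorem 1(ii) to $C$ and $P_1P$, and map the resulting points by $P$. This verifies Theorem 1(ii) for $P(C)$.

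(iii) Polyhedra are retractive by (i) and (ii). Conversely, let a nonpolyhedral closed convex cone be retractive at $0$. Intersecting it with the orthogonal complement of its lineality space, we may assume that it is pointed. It then has distinct unit generators $u^r$ of extreme rays converging to a vector $u$ of the cone. Retractiveness, applied to $z^r=u^r/r$, splits $z^r$ as $(z^r-s_ru)+s_ru$ inside the cone. Extremality gives $u^r=u$ for all large $r$, a contradiction. ■

**Proposition 2** (i) *Convex functions on $\mathbb R$ are retractive. The class of retractive functions is closed under affine substitutions, nonnegative linear combinations, finite maxima, and left composition with nondecreasing convex functions on $\mathbb R$. In particular, it contains every sum $\sum_j\varphi_j(w_j'x)$ with $\varphi_j:\mathbb R\to\mathbb R$ convex.*

(ii) *A convex function of second order at $\bar x$ is retractive at $\bar x$.*

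**Proof.** (i) Apply Proposition 1 to epigraphs. Substitutions give preimages and maxima give intersections. The epigraphs of $f+g$ and $\varphi\circ f$ are projections of the closed retractive sets

$$\{f(x)\le\beta_1,\ g(x)\le\beta_2,\ \beta_1+\beta_2\le\beta\}\quad\text{and}\quad\{f(x)\le\beta_1,\ \varphi(\beta_1)\le\beta\}.$$

(ii) Let $z^r=(x^r,\beta_r)\in\operatorname{epi}f$ satisfy (2), with $\bar z=(\bar x,f(\bar x))$ and $u=(w,\tau)$. Terms with $f(x^r)<\beta_r$ are interior points, so we may assume $f(x^r)=\beta_r$ for all $r$. Then $\tau=\nabla f(\bar x)'w$. If $w\in L(f)$, we have $f(x^r-sw)=\beta_r-s\tau$ for all $s$. Otherwise

$$\nabla f(x^r)'w-\tau=|z^r-\bar z|\big(w'\nabla^2f(\bar x)w+o(1)\big)>0$$

for large $r$, so $f(x^r-sw)<\beta_r-s\tau$ for small $s>0$. ■

We can now prove the first main result.

**Theorem 2** *Let $\bar x\in\mathcal F(\bar b)$, and let $f_t$ be retractive at $\bar x$ for all $t\in I$.*

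(i) *$\mathcal F$ is inner calm at $(\bar b,\bar x)$. If $\bar x\in\mathcal S(\bar b)$, then $v^R$ and $\vartheta^R$ are calm from above at $\bar b$ and $\bar\pi$.*

*Suppose in addition that $\bar x\in\mathcal S(\bar b)$ and that $f_0$ is retractive at $\bar x$.*

(ii) *$v^R$ is continuous at $\bar b$. There is $\kappa$ such that, for all $b\in\operatorname{dom}\mathcal F$ near $\bar b$, the set $\mathcal S(b)$ is nonempty and*

$$d(\bar x,\mathcal S(b))\le\kappa\max\{|v(b)-\bar v|,\ \|b-\bar b\|_\infty\}.\tag{3}$$

(iii) *The following are equivalent: $\Lambda\neq\emptyset$; $v^R$ is calm at $\bar b$; $\mathcal S$ is inner calm at $(\bar b,\bar x)$.*

**Proof.** (i) The closed convex set

$$\operatorname{gph}\mathcal F=\{(b,x)\mid(x,b_t)\in\operatorname{epi}f_t,\ t\in T\}$$

is retractive at $(\bar b,\bar x)$ by Proposition 1(ii), since inactive constraints correspond to interior points. Apply Theorem 1 to the projection $(b,x)\mapsto b$. This gives points of $\mathcal F(b)$ within $O(\|b-\bar b\|_\infty)$ of $\bar x$. Evaluating the locally Lipschitz objective at these points proves calmness from above.

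(ii) By the same argument,

$$\mathcal G(\beta,b):=\{x\in\mathcal F(b)\mid f_0(x)\le\beta\}$$

is inner calm at $((\bar v,\bar b),\bar x)$. Suppose that $b^r\to\bar b$ and $v(b^r)<\bar v-\gamma$ for some $\gamma>0$. Since $\operatorname{dom}\mathcal G$ is convex, it contains $(\bar v-\theta\gamma,\ \bar b+\theta(b^r-\bar b))$ for $0<\theta<1$. Fix $\theta$ small. Inner calmness gives a bounded sequence of points in the corresponding values of $\mathcal G$. Any cluster point lies in $\mathcal F(\bar b)$ and has objective value at most $\bar v-\theta\gamma$, which is impossible. Together with (i), this proves continuity.

Now fix $b\in\operatorname{dom}\mathcal F$ near $\bar b$. Apply inner calmness at $(\beta,b)$, let $\beta\downarrow v(b)$ and take a cluster point. This gives $\mathcal S(b)\ne\emptyset$ and (3).

(iii) The first two conditions are equivalent by (i) and Lemma 2. The second implies the third by (3). The third implies the second because $f_0$ is locally Lipschitz. ■

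The hypothesis on the functions cannot be weakened, in the following sense.

**Theorem 3** *Let $f:\mathbb R^n\to\mathbb R$ be convex and not retractive at $\bar x$. There is a solvable program in the variables $(x,\xi,\sigma)\in\mathbb R^{n+2}$, with a linear objective and with $f(x)-\xi\le0$ as its only nonaffine constraint, such that $\Lambda\ne\emptyset$ and $v^R$ is not calm from above.*

**Proof.** Put $z=(x,\xi)$ and $\bar z=(\bar x,f(\bar x))$. By Theorem 1, there is an orthogonal projection $P$ with kernel $\mathbb Ru$, $|u|=1$, for which $y\mapsto\operatorname{epi}f\cap P^{-1}(y)$ is not inner calm at $(P\bar z,\bar z)$. Consider

$$\text{minimize }\sigma\quad\text{s.t.}\quad f(x)-\xi\le0,\quad Pz=y,\quad\pm u'(z-\bar z)\le\sigma,$$

with nominal value $y=P\bar z$. The nominal optimal value is $0$, and the weights $1/2$ on the last two constraints form a multiplier. Every feasible point satisfies $|z-\bar z|\le|y-P\bar z|+\sigma$. Hence calmness from above would imply the inner calmness that we have excluded. ■

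By Proposition 1(iii), the Euclidean norm in $\mathbb R^2$ is not retractive at $0$. So Theorem 2 covers all convex quadratically constrained programs, but it does not extend to second-order cone programs.

## 4 Calmness modulus under RHS perturbations

Lemma 2 gives the modulus from below, and this section computes the one from above. We assume throughout that $\bar x\in\mathcal S(\bar b)$ and that $f_t$ is of second order at $\bar x$ for $t\in I\cup\{0\}$. Put $a_t:=\nabla f_t(\bar x)$ and $Q_t:=\nabla^2f_t(\bar x)$. For $\lambda\in\mathbb R^I$, let

$$a(\lambda):=\sum_{t\in I}\lambda_ta_t,\qquad Q(\lambda):=\sum_{t\in I}\lambda_tQ_t.$$

If $\lambda\ge0$, then $\operatorname{rge}Q(\lambda)$ is the sum of the spaces $\operatorname{rge}Q_t$ with $\lambda_t>0$. Since $\nabla f_t(x)-a_t\in L(f_t)^\perp=\operatorname{rge}Q_t$, we can write

$$\nabla f_t(\bar x+\varepsilon h)=a_t+\varepsilon Q_t\big(h+e_t(\varepsilon,h)\big).\tag{4}$$

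Here $e_t$ is continuous in $h$ and tends to $0$ as $\varepsilon\downarrow0$, uniformly for bounded $h$.

**Definition 2** A *KKT chain in the direction* $h\in\mathbb R^n$ is a family $\lambda^0,\dots,\lambda^n\in\mathbb R^I_+$ such that, with $\lambda^{n+1}=\lambda^{n+2}=0$,

$$\begin{aligned}a_0+a(\lambda^0)+Q(\lambda^1)h&\in\operatorname{rge}Q(\lambda^2),\\ a(\lambda^j)+Q(\lambda^{j+1})h&\in\operatorname{rge}Q(\lambda^{j+2}),\qquad j=1,\dots,n.\end{aligned}\tag{5}$$

Its *support* is the set of $t$ such that $\lambda^j_t>0$ for some $j$. We denote by $\mathcal H$ the set of directions $h$ that admit a KKT chain whose support $J$ satisfies

$$a_t'h\le1\quad(t\in I),\qquad a_t'h\ge-1\quad(t\in J).\tag{6}$$

The vector $\lambda^j$ will be the coefficient of $\varepsilon^{-j}$ in an approximate multiplier for a perturbation of size $\varepsilon$.

**Theorem 4** *Let $\bar x\in\mathcal S(\bar b)$, and let $f_t$ be of second order at $\bar x$ for all $t\in I\cup\{0\}$. Then*

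$$\overline{\operatorname{clm}}\,v^R(\bar b)=\sup\big(\{0\}\cup\{a_0'h\mid h\in\mathcal H\}\big)<+\infty.\tag{7}$$

**Proof.** Theorem 2 applies by Proposition 2(ii). In particular, $M:=\overline{\operatorname{clm}}\,v^R(\bar b)$ is finite.

*Step 1: a chain produces a perturbation.* Let $h\in\mathcal H$ with $a_0'h>0$, and take a chain with support $J$ as in (6). Put $y:=\sum_{j=0}^n\varepsilon^{-j}\lambda^j$. Multiply the $j$th relation of (5) by $\varepsilon^{-j}$ and add. For certain fixed vectors $w^j$, we obtain

$$a_0+a(y)+\varepsilon Q(y)h=\varepsilon^2\sum_{j\ge2}\varepsilon^{-j}Q(\lambda^j)w^j+\varepsilon Q(\lambda^0)h=\varepsilon\sum_{t\in J}y_tQ_tp_t+O(\varepsilon),\tag{8}$$

where $p_t:=\varepsilon y_t^{-1}\sum_{j\ge2}\varepsilon^{-j}\lambda_t^jw^j=O(\varepsilon)$.

By Lemma 4, the continuous map

$$\eta\mapsto-W_y\big((p_t+e_t(\varepsilon,h+\eta))_{t\in J}\big)$$

sends the closed unit ball into a ball about $0$ of radius $o(1)$. For small $\varepsilon$, Brouwer's theorem gives a fixed point $\eta_\varepsilon$, and $\eta_\varepsilon\to0$. It satisfies

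$$\sum_{t\in J}y_tQ_t\big(\eta_\varepsilon+p_t+e_t(\varepsilon,h+\eta_\varepsilon)\big)=0.$$

Set $x_\varepsilon:=\bar x+\varepsilon(h+\eta_\varepsilon)$. Combining the last identity with (4) and (8) gives

$$\nabla f_0(x_\varepsilon)+\sum_{t\in J}y_t\nabla f_t(x_\varepsilon)=O(\varepsilon).\tag{9}$$

Define $b_t:=f_t(x_\varepsilon)$ for $t\in J$, and $b_t:=\max\{\bar b_t,f_t(x_\varepsilon)\}$ otherwise. Then $x_\varepsilon\in\mathcal F(b)$, and (6) gives $\|b-\bar b\|_\infty\le\varepsilon+o(\varepsilon)$. By Theorem 2(ii) there are $\tilde x_\varepsilon\in\mathcal S(b)$ tending to $\bar x$. Convexity and (9) now yield

$$\begin{aligned}v(b)&\ge f_0(\tilde x_\varepsilon)+\sum_{t\in J}y_t(f_t(\tilde x_\varepsilon)-b_t)\\&\ge f_0(x_\varepsilon)-O(\varepsilon)|\tilde x_\varepsilon-x_\varepsilon|=\bar v+\varepsilon a_0'h+o(\varepsilon).\end{aligned}$$

Hence $M\ge a_0'h$. This proves "$\ge$" in (7).

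*Step 2: a worst perturbation produces a linear system.* For the converse we may assume $M>0$. Choose $b^r\to\bar b$ realizing $M$, and put $\varepsilon_r:=\|b^r-\bar b\|_\infty$. By (3), after passing to a subsequence, there are

$$x^r=\bar x+\varepsilon_rh^r\in\mathcal S(b^r)$$

with $h^r\to h$ and with a common active set $J\subset I$. Then $a_0'h=M$, and (6) holds for $h$ and $J$.

Fix $\theta>0$. For $t\in J\cup\{0\}$ and $\omega\in\{-1,1\}^n$, put

$$g_{t,\omega}(\varepsilon):=a_t+\varepsilon Q_t(h+\theta\omega).$$

We claim that the system

$$\sum_{t,\omega}\mu_{t,\omega}\,g_{t,\omega}(\varepsilon)=0,\qquad\sum_\omega\mu_{0,\omega}=1,\qquad\mu\ge0\tag{10}$$

is solvable for $\varepsilon=\varepsilon_r$ and all large $r$.

Take $r$ so large that $\|h^r+e_t(\varepsilon_r,h^r)-h\|_\infty\le\theta/2$ for all $t\in J\cup\{0\}$. If (10) has no solution, Motzkin's theorem gives $z$ with $g_{0,\omega}'z<0$ and $g_{t,\omega}'z\le0$ for all $\omega$ and all $t\in J$. By (4),

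$$\nabla f_t(x^r)'z\le\max_\omega g_{t,\omega}(\varepsilon_r)'z-\tfrac12\varepsilon_r\theta\|Q_tz\|_1.$$

Thus $\nabla f_0(x^r)'z<0$. For $t\in J$, either $\nabla f_t(x^r)'z<0$, or $Q_tz=0$ and $f_t$ is affine and nonincreasing along $z$. So $z$ is a feasible descent direction at $x^r$. This contradicts optimality and proves the claim.

*Step 3: the system has a rational solution.* Choose basic solutions of (10) for $\varepsilon=\varepsilon_r$. Along a subsequence, Cramer's rule gives them from the same square submatrix. They are therefore values of a rational function $\mu(\varepsilon)$. Its denominator has degree at most $n$, because only $n$ equations depend on $\varepsilon$ and they do so affinely. The equations of (10) hold at infinitely many points, hence identically. A nonzero rational function has constant sign just to the right of $0$, so $\mu(\varepsilon)\ge0$ for all small $\varepsilon>0$.

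Put $y_t:=\sum_\omega\mu_{t,\omega}$ for $t\in J$, and $y_t:=0$ for $t\in I\setminus J$. Apply Lemma 4 to the indices with $y_t\not\equiv0$ and to $p_t:=\theta y_t^{-1}\sum_\omega\mu_{t,\omega}\omega$. We obtain a rational function $\eta(\varepsilon)$ with $|\eta(\varepsilon)|\le\chi\theta\sqrt n$, for which (10) gives

$$a_0+a(y)+\varepsilon Q(y)(h+\eta(\varepsilon))=O(\varepsilon).$$

Being bounded and rational, $\eta$ is analytic at $0$. Write $h+\eta(\varepsilon)=\tilde h+\varepsilon w(\varepsilon)$ with $w$ analytic. Then $|\tilde h-h|\le\chi\theta\sqrt n$ and

$$a_0+a(y)+\varepsilon Q(y)\tilde h+\varepsilon^2Q(y)w(\varepsilon)=O(\varepsilon).\tag{11}$$

*Step 4: its Laurent coefficients form a chain.* Relation (11) is preserved when $y$ is replaced by $y/(1-K\varepsilon)$, for any constant $K$. Let $y^{[j]}$ and $\lambda^j$ be the coefficients of $\varepsilon^{-j}$ before and after this replacement. They vanish for $j>n$, and

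$$\lambda^j=\sum_{i=j}^nK^{i-j}y^{[i]},\qquad j=0,\dots,n.$$

The leading Laurent coefficient of each nonzero $y_t$ is positive. So, for large $K$, we have $\lambda_t^j>0$ if $y_t^{[i]}\ne0$ for some $i\ge j$, and $\lambda_t^j=0$ otherwise. The vectors $\lambda^j$ are therefore nonnegative, and the spaces $\operatorname{rge}Q(\lambda^j)$ decrease with $j$.

It follows that the coefficient of $\varepsilon^{-j}$ in the last term on the left of (11) lies in $\operatorname{rge}Q(\lambda^{j+2})$. Comparing the coefficients of $\varepsilon^0,\dots,\varepsilon^{-n}$ gives (5) in the direction $\tilde h$, with support contained in $J$.

For $s>0$, the family $(s^j\lambda^j)$ is a chain in the direction $\tilde h/s$. Take $s:=1+\chi\theta\sqrt n\sum_{t\in I}|a_t|$. Then $\tilde h/s$ satisfies (6), so it belongs to $\mathcal H$. Letting $\theta\downarrow0$, we get $a_0'\tilde h/s\to M$. ■

**Remark 2** Under SCQ, the conditions $a(\lambda)=0$ and $\lambda\ge0$ force $\lambda=0$. A chain then reduces to a single multiplier $\lambda^0$, and linear programming duality turns (7) into the classical value $\max_{\lambda\in\Lambda}\|\lambda\|_1$. For linear programs, with or without SCQ, only $\lambda^0$ matters. In [11, Example 1], formula (7) returns the value $\min\{1,1/\theta\}$ computed there.

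For linear programs, [11, Theorem 4] bounds the modulus from above by the largest $\ell_1$-norm of an extreme point of $\Lambda$. One quadratic constraint is enough to break this bound.

**Example 1** Let $K\ge1$ and $\bar b=0$, and consider

$$\text{minimize }x_1\quad\text{s.t.}\quad-x_1\le b_1,\quad x_2\le b_2,\quad-x_2\le b_3,\quad(x_1-Kx_2)^2\le b_4.$$

The only extreme point of $\Lambda$ is $(1,0,0,0)$. On $\operatorname{dom}\mathcal F$ we have

$$v(b)=\max\{-b_1,\ -Kb_3-\sqrt{b_4}\}.$$

The modulus from above is therefore $K$, attained along $b=(0,\varepsilon,-\varepsilon,0)$. In (7), this value comes from $h=(K,1)$ and the chain $\lambda^0=(0,0,K,0)$, $\lambda^1=0$, $\lambda^2=(0,0,0,1)$.

## 5 Calmness moduli under canonical perturbations

We now let $c$ vary together with $b$. The next result extends Theorems 5 and 7 of [11] from linear to retractive data.

**Theorem 5** *Let $\bar x$ minimize $\|\cdot\|$ on $\mathcal S(\bar b)\neq\emptyset$, and let $f_t$ be retractive at $\bar x$ for all $t\in I\cup\{0\}$. Then*

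$$\overline{\operatorname{clm}}\,\vartheta^R(\bar\pi)=\overline{\operatorname{clm}}\,v^R(\bar b)+\|\bar x\|.\tag{12}$$

*If, moreover, $\mathcal S(\bar b)$ is bounded, then*

$$\underline{\operatorname{clm}}\,\vartheta^R(\bar\pi)=k^-+\max_{x\in\mathcal S(\bar b)}\|x\|.\tag{13}$$

**Proof.** By Theorem 2(ii), there are $\tilde x(b)\in\mathcal S(b)$ tending to $\bar x$ as $b\to\bar b$ in $\operatorname{dom}\mathcal F$. The estimate $\vartheta(c,b)\le v(b)+\|c\|_*\|\tilde x(b)\|$ gives "$\le$" in (12).

For the reverse inequality, put $M:=\overline{\operatorname{clm}}\,v^R(\bar b)$. Choose $\varepsilon_r\downarrow0$ and $b^r\in\operatorname{dom}\mathcal F$ with $\|b^r-\bar b\|_\infty\le\varepsilon_r$ and $(v(b^r)-\bar v)/\varepsilon_r\to M$. If $M=0$, take $b^r=\bar b$. Since $v(b^r)$ is finite, $f_0+\varepsilon_r\|\cdot\|$ has a minimizer $x^r$ on $\mathcal F(b^r)$. Comparison with $\tilde x(b^r)$ shows that $\|x^r\|\le\|\tilde x(b^r)\|$ and $f_0(x^r)\to\bar v$. So the cluster points of $x^r$ lie in $\mathcal S(\bar b)$, and $\|x^r\|\to\|\bar x\|$.

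The subdifferential sum rule gives $u^r$, with $\|u^r\|_*\le1$ and $(u^r)'x^r=\|x^r\|$, such that $x^r$ solves $\pi^r:=(\varepsilon_ru^r,b^r)$. Thus $\|\pi^r-\bar\pi\|\le\varepsilon_r$ and

$$\vartheta(\pi^r)\ge v(b^r)+\varepsilon_r\|x^r\|=\bar v+\varepsilon_r(M+\|\bar x\|+o(1)).$$

This proves (12).

Now let a closed ball $B$ contain $\mathcal S(\bar b)$ in its interior, and let $\pi^r\to\bar\pi$ with $b^r\in\operatorname{dom}\mathcal F$. Because $\tilde x(b^r)\to\bar x$, minimizers $x^r$ of the perturbed objective on $\mathcal F(b^r)\cap B$ exist for large $r$ and cluster only in $\mathcal S(\bar b)$. They are eventually interior to $B$, so they solve $\pi^r$. The estimate $\vartheta(\pi^r)\ge v(b^r)-\|c^r\|_*\|x^r\|$ and Lemma 2 give "$\le$" in (13).

Finally, take $\hat x\in\mathcal S(\bar b)$ of largest norm, and $u$ with $\|u\|_*=1$ and $u'\hat x=\|\hat x\|$. For $k<k^-$, Lemma 2 gives $s>0$ and $x^1\in\mathcal F(\bar b+s\mathbf 1)$ with $f_0(x^1)\le\bar v-ks$. The problem $(-\varepsilon u,\bar b+\varepsilon\mathbf 1)$ is solvable for small $\varepsilon$, and $\hat x+(\varepsilon/s)(x^1-\hat x)$ is feasible for it. Its value is therefore at most $\bar v-\varepsilon(k+\|\hat x\|)+O(\varepsilon^2)$. Let $k\uparrow k^-$. ■

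**Remark 3** In contrast with the linear case, calmness from below can fail when $\mathcal S(\bar b)$ is unbounded, even if $\Lambda\neq\emptyset$. Take $f_0=0$ and the constraint $x_1^2-x_2\le0$. The cost $c=(\varepsilon,\varepsilon^2)$ gives the optimal value $-1/4$ for every $\varepsilon>0$.

## 6 Hölder calmness for constraints of higher degree

Convex polynomials of degree four need not be retractive, as Theorem 7 will show. This section measures what is then lost.

**Theorem 6** *Let $\bar x\in\mathcal F(\bar b)$. For $t\in I$, let $f_t$ be real-analytic on $\mathbb R^n$, of order $\nu_t$ at $\bar x$. Put*

$$\alpha:=\prod_{t\in I,\ \nu_t>2}\frac2{\nu_t-1},$$

*the empty product being $1$. There is $\kappa$ such that*

$$d(\bar x,\mathcal F(b))\le\kappa\|b-\bar b\|_\infty^\alpha\quad\text{for all }b\in\operatorname{dom}\mathcal F\text{ near }\bar b.\tag{14}$$

*If $\bar x\in\mathcal S(\bar b)$, then also $v(b)\le\bar v+O(\|b-\bar b\|_\infty^\alpha)$ for these $b$.*

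**Proof.** The last assertion follows from (14), since $f_0$ is locally Lipschitz. Take $\bar x=0$ and suppose that (14) fails. Lemma 1 gives $b^r\to\bar b$ and least-norm points $x^r\to0$ of $\mathcal F(b^r)$ with

$$\varepsilon^\alpha=o(|x|),\qquad\text{where }\varepsilon:=\|b-\bar b\|_\infty.\tag{15}$$

Here and below we omit the index $r$ and pass to subsequences freely.

*Step 1: separation of scales.* Let $u_1$ be a limit of $x/|x|$. Subtract from $x$ its component along $u_1$, and repeat the construction until the remainder vanishes. We obtain

$$x=\sum_{l=1}^p\rho_lu_l,\qquad\rho_l>0,\qquad\rho_{l+1}=o(\rho_l),$$

with $p\le n$ and fixed orthonormal vectors $u_l$. We may assume that each ratio $\rho_l/\varepsilon$ is bounded or tends to infinity.

Let $h=\sum_{l\le j}\rho_lu_l$ be a partial sum and $P$ a fixed linear map. Either $Ph=0$ for all $r$, or $|Ph|$ has the exact order $\rho_l$, where $l\le j$ is the first index with $Pu_l\neq0$. In particular,

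$$Ph=o(\rho_j)\ \Longrightarrow\ Ph=0.\tag{16}$$

For $t\in I$, let $\ell(t)$ be the first $l$ with $u_l\notin L(f_t)$, or $+\infty$ if there is none.

*Step 2: a bound across each gap.* Let $j$ satisfy $\rho_j/\varepsilon\to\infty$. We claim that $j<p$, and that some $t\in I$ satisfies

$$\nu_t>2,\qquad\ell(t)\le j,\qquad\rho_{\ell(t)}=O\big(\rho_{j+1}^{\,2/(\nu_t-1)}\big).\tag{17}$$

Put $h:=\sum_{l\le j}\rho_lu_l$ and $e:=x-h$, so that $\varepsilon+|e|=o(\rho_j)$. For small $s>0$, the point $x-sh$ is shorter than $x$ and hence infeasible. Some fixed constraint $t$ is therefore violated at $x-sh$ for arbitrarily small $s>0$. Write $f:=f_t$. Then $f(x)=b_t$, so $t\in I$ and

$$f(x)-f(0)=O(\varepsilon),\qquad\nabla f(x)'h\le0.$$

Put $a:=\nabla f(0)$ and $Q:=\nabla^2f(0)$. We have

$$0\le D(e,x)=f(e)-f(x)+\nabla f(x)'h\le f(e)-f(x)=o(\rho_j).$$

Lemma 3 then gives $D(x,e)=o(\rho_j)$. Consequently

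$$a'h=\nabla f(e)'h+O(|e|)=f(x)-f(e)-D(x,e)+O(|e|)=o(\rho_j),$$

and (16) yields $a'h=0$. If $h$ belonged to $L(f)$, then $f$ would be constant along $h$, contrary to the choice of $t$. Hence $\ell(t)\le j$, and $[h]$ has the exact order $\rho_{\ell(t)}$.

The vector $\nabla f(e)-a-Qe$ is $O(|e|^2)$ and is orthogonal to $L(f)$. Therefore

$$D(x,e)\le(\nabla f(x)-\nabla f(e))'h\le-\nabla f(e)'h=-e'Qh+O(|e|^2[h]).\tag{18}$$

Suppose that $Qh\ne0$. Then $|e|=o(|Qh|)$ by Step 1, so (18) gives $D(x,e)=o(|Qh|^2)$. On the other hand, $\nabla^2f(e)h=Qh+O(|e|)$. Positive semidefiniteness and Lemma 3 give

$$|\nabla^2f(e)h|^2=O(h'\nabla^2f(e)h)=O(D(x,e)).$$

Thus $|Qh|^2=O(D(x,e))$, a contradiction.

So $Qh=0$ while $h\notin L(f)$, which means that $\nu_t>2$. Lemma 3 and (18) now give $[h]^{\nu_t}=O(|e|^2[h])$. Hence $e\ne0$, so $j<p$, and (17) follows.

*Step 3: iteration.* By (15), $\rho_1/\varepsilon\to\infty$. Apply Step 2 to the last index $j$ with $\rho_j/\varepsilon\to\infty$, for which $\rho_{j+1}=O(\varepsilon)$. This gives a constraint $t_1$. If $\ell(t_1)>1$, apply Step 2 to $j=\ell(t_1)-1$ to obtain $t_2$, and continue until $\ell(t_q)=1$.

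The numbers $\ell(t_i)$ decrease strictly, so the constraints $t_i$ are distinct. Composing the estimates (17), we find

$$|x|=O(\rho_1)=O\Big(\varepsilon^{\prod_{i\le q}2/(\nu_{t_i}-1)}\Big)=O(\varepsilon^\alpha).$$

This contradicts (15). ■

Since $q\le n-1$ in this proof, only the $n-1$ smallest factors of $\alpha$ are needed. When the dimension is unrestricted, no factor can be improved.

**Theorem 7** *Let $d_1,\dots,d_k\ge4$ be even, with $k\ge1$, and put $\alpha:=\prod_i2/(d_i-1)$. There is a solvable program with a linear objective, affine constraints, and $k$ convex polynomial constraints of degrees $d_1,\dots,d_k$, such that $\Lambda\ne\emptyset$ and*

$$\limsup_{b\to\bar b,\ b\in\operatorname{dom}\mathcal F}\frac{v(b)-\bar v}{\|b-\bar b\|_\infty^\alpha}>0.$$

**Proof.** For even $d\ge4$, consider the polynomial of degree $d$

$$g_d(p,q):=p^d+q^2(1-p+2p^2)+8^dq^4.$$

Its Hessian is

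$$\begin{pmatrix}d(d-1)p^{d-2}+4q^2&2q(4p-1)\\2q(4p-1)&2(1-p+2p^2)+12\cdot8^dq^2\end{pmatrix}.$$

The diagonal entries are nonnegative, and the determinant is at least

$$q^2\big(4+24p-48p^2+144\cdot8^dp^{d-2}\big).$$

For $|p|\le1/8$ we have $24|p|+48p^2<4$. For $|p|\ge1/8$ we have $24|p|+48p^2\le240p^2<144\cdot8^dp^{d-2}$. So $g_d$ is convex.

The derivative $\partial g_d/\partial p=dp^{d-1}-q^2(1-4p)$ is strictly increasing in $p$. Hence each $p\in[0,1/4)$ is the unique minimizer of $g_d(\cdot,\tau_d(p))$, where

$$\tau_d(p):=\Big(\frac{d\,p^{d-1}}{1-4p}\Big)^{1/2}.$$

As $p\downarrow0$, we have $\tau_d(p)=O(p^{(d-1)/2})$ and $0\le g_d(p,\tau_d(p))=O(p^{d-1})$.

In the variables $x_{ij}$, $0\le i\le j\le k$, consider the program

$$\begin{array}{ll}\text{minimize}&x_{kk}\\\text{subject to}&-x_{kk}\le0,\qquad x_{0j}=\beta_j\quad(j=0,\dots,k),\\&\displaystyle\sum_{j=i}^kg_{d_i}(x_{ij},x_{i-1,j})-x_{i-1,i-1}\le0\quad(i=1,\dots,k),\end{array}$$

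with nominal value $\beta=0$. Given a small $s\ge0$, put $x_{kk}:=s$. For $i=k,\dots,1$ in turn, define

$$x_{i-1,j}:=\tau_{d_i}(x_{ij})\quad(j\ge i),\qquad x_{i-1,i-1}:=\sum_{j=i}^kg_{d_i}(x_{ij},x_{i-1,j}).$$

Finally, let $\beta_j:=x_{0j}$.

The point so constructed is the only feasible point for this $\beta$. Indeed, the equations fix row $0$. Once row $i-1$ is fixed, the $i$th nonlinear constraint bounds a sum by its minimum value, and this fixes row $i$. The optimal value is therefore $s$.

The choice $s=0$ gives the nominal problem. Its value is $0$, and weight $1$ on the first constraint is a multiplier. For $s>0$, let $m_i$ be the largest entry of row $i$. Then $m_{i-1}=O(m_i^{(d_i-1)/2})$, so $0<\|\beta\|_\infty=O(s^{1/\alpha})$. ■

For $k=1$ and $d_1=4$, a single convex quartic constraint already lowers the order from $1$ to $2/3$, although a Lagrange multiplier exists. In particular, $g_4$ is not retractive.

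## 7 Conclusions

Table 1 collects the results on the behaviour of $v^R$ from above at a solvable problem. None of them assumes a constraint qualification.

**Table 1: Summary of results**

| Data | Behaviour of $v^R$ from above | Theorems |
|---|---|---|
| Retractive constraints, such as sums of convex functions of linear forms | Calm | 2 |
| Objective and constraints of second order, such as convex quadratics and log-sum-exp | Calm, with exact modulus (7) | 4 |
| Any one nonretractive function, with suitable affine data | Not calm | 3 |
| Convex polynomial constraints whose degrees above two are $d_1,\dots,d_k$ | Hölder of order $\prod_i2/(d_i-1)$, attained in a suitable dimension | 6, 7 |

From below the modulus is always $k^-$, and Theorem 5 accounts for perturbations of the cost when the data are retractive.

Three questions are left open. We have no exact formula for the modulus from above for general retractive data. The maximization in (7) is finite-dimensional but nonconvex, and we make no claim about its complexity. We also do not know the best order in Theorem 6 when the dimension is prescribed.

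### 7.1 Calmness from above and error bounds

It is natural to ask whether Theorem 2 could be derived from an error bound. Consider the standard example (see [7, Example 3.1])

$$\text{minimize }-x_n\quad\text{s.t.}\quad x_1^2\le b_1,\qquad x_i^2-x_{i-1}\le b_i\quad(i=2,\dots,n),$$

at $\bar b=0$, where $\mathcal F(\bar b)=\{0\}$. For $b=(\varepsilon,0,\dots,0)$, the feasible set contains a point with $x_n=\varepsilon^{1/2^n}$, and $v(b)=-\varepsilon^{1/2^n}$. So no error bound holds with exponent greater than $2^{-n}$. Nevertheless, by Theorem 2, every nonempty $\mathcal F(b)$ with $b$ small contains a point of norm $O(\|b\|_\infty)$.

Thus a convex quadratic feasible set can expand at a very poor Hölder rate, but it can move away from a given nominal point only at a linear rate. Calmness from above depends on the second rate, which error bounds at $\bar b$ do not measure.
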